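# One Irrelevant Feature Ends Benign Overfitting in Leaky ReLU Two-Layer Networks at a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

On nearly orthogonal mixture data, leaky ReLU two-layer networks trained by gradient descent generalize like the linear maximum margin classifier. We locate a sharp threshold at which this stops being true. We add one binary feature $\pm\nu$, independent of the label, to a Gaussian mixture with a weak signal and clean labels. With $n$ samples in dimension $p$, let $\|\nu\|^2=c\,p\log n/n$, so that the feature carries a vanishing share of the variance. For slope $\gamma\le1/5$ and small random initialization, the threshold is
$$c_*=\frac{2\gamma}{(1-\gamma)^2}.$$
For $c<c_*$, gradient descent converges in direction to a linear classifier and overfits benignly. For every $c>c_*$, with probability bounded away from zero, it interpolates the data and then predicts the irrelevant feature, so its test error tends to $1/2$. For $\gamma=0.01$ and large $c$, this probability exceeds one half. On the same data, the linear maximum margin classifier and the same network started from zero have exponentially small test error.

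## 1 Introduction

Benign overfitting is well understood for linear predictors, including under covariances with a few large eigenvalues (Bartlett et al., 2020; Tsigler et al., 2025). For leaky ReLU networks, the main approach has been to show that training produces an essentially linear classifier. Frei et al. (2023a,b) did this for gradient flow on nearly orthogonal data. Hashimoto (2026) did it for gradient descent on mixtures $x=y\mu+z$. He identified the limit as the solution of a convex program and found a transition between weak and strong signals at $n\|\mu\|^2\asymp p$.

These results require the noise vectors to be nearly orthogonal, which excludes large eigenvalues of the covariance. They leave open whether a network keeps the good behavior of a linear classifier once the inputs have structure unrelated to the label.

We show that it does not, already when that structure is a single independent sign $g$:
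$$x=y\mu+g\nu+z .$$
In a sample, $g$ has a chance correlation of order $n^{-1/2}$ with the label. A linear classifier responds in proportion to it. A randomly initialized neuron multiplies it by as much as $n^{c/(2c_*)}$ while its preactivations change sign. For $c>c_*$ the response reaches order one, and a positive fraction of the preactivations is trapped on the wrong side of zero.

We follow gradient descent through this instability and then for infinite time, and compute the resulting network. When the two output signs are equally frequent and the chance correlation lies in an explicit interval, the network predicts $g$ or $-g$. When the numbers of positive and negative neurons differ slightly, it predicts a constant, even if the sample is exactly balanced over $(y,g)$.

Hashimoto's convex program therefore stops describing gradient descent at a sharp threshold, reached when the pairwise cosines of the data are of order $\log n/n$. His transition in signal strength also takes on a new role. Above it, an irrelevant binary feature of any size is harmless. Any polynomial factor below it, over the whole range we study, such a feature can make the network fail while linear classification succeeds.

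## 2 Related Work

**Benign overfitting in binary classification.** Linear classifiers on mixtures were studied by Chatterji and Long (2021) and Hashimoto et al. (2025), and under general covariances by Tsigler et al. (2025). Frei et al. (2022, 2023b), Xu and Gu (2023) and Hashimoto (2026) treat networks with nearly orthogonal noise. Sagawa et al. (2020) and Shah et al. (2020) study reliance on spurious or simple features that do predict the training labels. Our feature is independent of the label, and the linear interpolator is not misled by it.

**Implicit bias in neural networks.** Late in training, homogeneous networks approach KKT points of the margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020; Schechtman and Schreuder, 2025). These theorems do not say which KKT point is selected. On nearly orthogonal data the limit has rank at most two (Frei et al., 2023a; see also Kou et al., 2023). Recent work tracks activation patterns on orthogonal data (Town et al., 2026) and in minimal examples (Smorodinsky et al., 2026).

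We use three ideas from this literature. The decoupling of neurons at small initialization is due to Maennel et al. (2018). Control of loss ratios goes back to Chatterji and Long (2021). The reduction of activated networks to the theorem of Soudry et al. (2018) is taken from Hashimoto (2026). To our knowledge, the instability and the long-time state it produces have not been described before.

| Size of $n\lVert\nu\rVert^2/p$ | Trained network | Source |
|---|---|---|
| small constant | linear boundary (gradient flow) | Frei et al. (2023a) |
| $c\log n$, $c<c_*$ | linear boundary, benign | Theorems 4.5, 5.1 |
| $c\log n$, $c>c_*$ | error $1/2$ with positive probability | Theorems 4.6, 5.2 |

*Table 1: Effect of an irrelevant binary feature under a weak signal.*

## 3 Preliminaries

The network is
$$f(x;W)=\sum_{j=1}^m a_j\phi(\langle w_j,x\rangle),\qquad \phi(h)=\max\{h,\gamma h\},$$
with fixed $a_j=\varepsilon_j/\sqrt m$ and $\varepsilon_j\in\{\pm1\}$. Let $\zeta(h)=1$ for $h\ge0$ and $\zeta(h)=\gamma$ otherwise. Training is gradient descent,
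$$W^{(t+1)}=W^{(t)}-\alpha\nabla\mathcal L(W^{(t)}),\qquad \mathcal L(W)=\sum_{i=1}^n e^{-y_if(x_i;W)},$$
with any convention $\phi'(0)\in[\gamma,1]$.

**Model (A).** The input is $x=y\mu+g\nu+z$, where $\mu\perp\nu$. The signs $y,g$ are uniform, $z\sim N(0,I_p-\nu\nu^\top/\|\nu\|^2)$, and the three are independent.

We write $\mathrm{err}(W)=\mathbb P(yf(x;W)\le0)$. The *group* of a sample is $G=(y,g)$, and we set $\bar G=(y,-g)$ and $-G=(-y,-g)$.

Following Hashimoto (2026), neuron $j$ is *activated* if $\varepsilon_jy_i\langle w_j,x_i\rangle>0$ for all $i$. His convex program is
$$\min\|W\|_F^2\quad\text{subject to}\quad y_i\sum_j a_j\zeta(\varepsilon_jy_i)\langle w_j,x_i\rangle\ge1\ \text{ for all }i. \tag{P}$$
He shows that its solution has a linear decision boundary.

The standard normal density and distribution function are $\psi$ and $\Phi$. Asymptotic notation refers to $n\to\infty$, except that $O(1/t)$ refers to $t\to\infty$. The letters $C$ and $\kappa$ denote large and small positive constants. Constants $C_n$ may depend on the sample but not on $t$, the step size or the initialization scale.

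## 4 Implicit Bias of Gradient Descent

**Assumption 4.1 (Weak Signal).** We have $p\ge n^4$, and $\beta:=n\|\mu\|^2/p$ satisfies $n^{\delta-1/2}\le\beta\le n^{-3\delta}$ for a fixed $\delta>0$.

**Assumption 4.2 (Irrelevant Feature).** $\|\nu\|^2=c\,p\log n/n$ for a fixed $c>0$.

**Assumption 4.3 (Network).** The slope $\gamma\in(0,1/5]$ is fixed, $m/\log n\to\infty$, $m=n^{o(1)}$, and $m^{-1}\sum_j\varepsilon_j\to d\in(-1,1)$.

**Assumption 4.4 (Group Sizes).** We condition on the pairs $(y_i,g_i)$. Each group has $n/4+O(\sqrt n)$ samples, and $n^{-1/2}\sum_iy_ig_i\to\xi\in\mathbb R$.

Under i.i.d. sampling $\xi$ is standard normal, and for an exactly balanced sample $\xi=0$.

We initialize at $w_j^{(0)}=\sigma\omega_j/\sqrt{mp}$ with independent $\omega_j\sim N(0,I_p)$. A statement holds *from small random initialization* if, with probability $1-o(1)$ over the $z_i$ and $\omega_j$, there is $\varkappa>0$ such that it holds for all $0<\sigma\le\varkappa$ and $0<\alpha\le\varkappa\sigma$. Assumptions 4.1–4.4 are in force unless stated otherwise.

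**Theorem 4.5 (Below the Threshold).** *Let $c<c_*$. From small random initialization, all neurons become and remain activated, $\mathcal L(W^{(t)})=O(1/t)$, and $W^{(t)}$ converges in direction to the solution of* (P). *For $W^{(0)}=0$ and sufficiently small $\alpha$, the same holds for every $c>0$ with probability $1-o(1)$.*

To describe the case $c>c_*$, put
$$I(s)=\frac{1-\gamma}{2}\int_0^s\big(\psi(\gamma x)-\psi(x)\big)\,dx .$$
Since $I(\infty)=1/(2c_*)$, there is a unique $s_c$ with $cI(s_c)=1/2$. For $0<u\le\gamma s/(1+\gamma)$ let
$$P_1(s,u)=\Phi(\gamma s+u)-\Phi(\gamma(s-u)),\qquad P_2(s,u)=\Phi(s+u)-\Phi(s-u/\gamma).$$
Define
$$\bar u=\inf\{u>0:P_1(s_c,u)<P_2(s_c,u)\},\qquad v_*=-\gamma(s_c-\bar u),\qquad\theta=\Phi(v_*)\in(0,\tfrac12),$$
and $\zeta_k=1-\theta+\theta\gamma^k$ for $k=1,2$.

We index vectors in $\mathbb R^4$ by groups, and set
$$\rho_{(y,g)}=\frac{1+yd}{2}\,\Phi\Big(\frac{1+\gamma}{1-\gamma}\,yg\,\xi\Big),\qquad (A\lambda)_G=\lambda_G+\gamma\lambda_{-G}-\zeta_1\lambda_{\bar G},$$
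$$D_G=\rho_G+\gamma^2\rho_{-G}+\zeta_2\rho_{\bar G},\qquad M=A\,\mathrm{diag}(\rho)A+\mathrm{diag}(D).$$
The matrix $M$ is symmetric positive definite. The rescaled losses of the four groups will follow
$$\dot\lambda_G=\lambda_G\big(1-(M\lambda)_G\big),\qquad\lambda(0)=\mathbf 1. \tag{1}$$
Call $(\xi,d)$ *admissible* if the solution of (1) converges to a positive vector $\lambda^*$, and both the solution and its limit satisfy
$$\gamma\lambda_H<(A\lambda)_G<\lambda_H\qquad\text{for all }G\text{ and }H\in\{\bar G,-\bar G\}. \tag{2}$$
Appendix F shows that the admissible set is open and contains $(0,0)$. For admissible parameters put
$$U=\mathrm{diag}(\rho)A\lambda^*,\qquad F(g)=\sum_{\varepsilon=\pm1}\varepsilon\big(U_{(\varepsilon,g)}-\gamma U_{(\varepsilon,-g)}\big).$$

**Theorem 4.6 (Above the Threshold).** *Let $c>c_*$ and let $(\xi,d)$ be admissible. From small random initialization, $\mathcal L(W^{(t)})=O(1/t)$, and for all sufficiently large $t$:*

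1. *at least a fraction $\theta/4-o(1)$ of the pairs $(i,j)$ have $\varepsilon_jy_i\langle w_j^{(t)},x_i\rangle<0$;*
2. *with probability $1-o(1)$ over a test point,*
$$f(x;W^{(t)})=\big(F(g)+o(1)\big)\log t .$$

The leading term depends on the irrelevant sign $g$ and not on the label.

## 5 Classification Error and Benign Overfitting

**Theorem 5.1 (Benign Overfitting).** *For every $c>0$, with probability $1-o(1)$, both the solution of* (P) *and the linear maximum margin classifier interpolate the data and have test error at most $2\exp(-\kappa n\|\mu\|^4/p)$.*

The exponent $n\|\mu\|^4/p=\beta^2p/n$ is at least $n^2$. By Theorem 4.5, the bound applies to gradient descent from small random initialization when $c<c_*$.

**Theorem 5.2 (Harmful Overfitting).** *For every $c>c_*$ there are $\xi_0,d_0>0$, depending only on $\gamma$ and $c$, such that:*

- *(a) if $d=0$ and $0<|\xi|<\xi_0$, then $(\xi,d)$ is admissible and $\operatorname{sign}F(g)=g\operatorname{sign}\xi$;*
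- *(b) if $\xi=0$ and $0<|d|<d_0$, then $(\xi,d)$ is admissible and $\operatorname{sign}F(g)=\operatorname{sign}d$.*

*In both cases, from small random initialization, gradient descent interpolates the data and*
$$\limsup_{t\to\infty}\big|\mathrm{err}(W^{(t)})-\tfrac12\big|=o(1).$$
*Moreover, $\xi_0\to\frac{1-\gamma}{1+\gamma}\Phi^{-1}\big(\frac4{5+3\gamma}\big)$ as $c\to\infty$.*

**Corollary 5.3 (Sharp Threshold).** *Let the sample be i.i.d. from* (A)*, let Assumptions 4.1–4.3 hold with $d=0$, and let $\sigma>0$ and $\alpha/\sigma$ be sufficiently small. If $c<c_*$, the limiting test error tends to zero in probability. If $c>c_*$, it is $1/2+o(1)$ with probability at least $2\Phi(\xi_0)-1-o(1)$.*

For $\gamma=0.01$, the number $2\Phi(\xi_0)-1$ approaches about $0.58$ as $c$ grows.

The failure is confined to weak signals.

**Proposition 5.4 (Strong Signal).** *Let $p\ge n^4$, let each group have at least $n/5$ samples, and let $n\|\mu\|^2\ge C\gamma^{-2}p$. For any $\nu$ and any width, with probability $1-o(1)$, every KKT point of $\min\{\|W\|_F^2:y_if(x_i;W)\ge1\ \forall i\}$ has test error at most $2\exp(-\gamma^2\|\mu\|^2/64)$.*

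## 6 Proof Sketch

**The instability.** Early in training all sample losses are nearly equal, so the neurons evolve independently. In a given neuron, negative preactivations of its own class rise at speed $\gamma$, while positive preactivations of the other class fall at speed $1$. More samples of its own class therefore remain near the kink.

This imbalance reinforces the neuron's weight $u$ on the irrelevant feature:
$$u'\approx c\log n\cdot I'(s)\,u .$$
A fluctuation of size $n^{-1/2}$ grows to $n^{cI(s)-1/2}$, which reaches order one precisely when $c>c_*$.

**Saturation.** Once $u$ is large, it moves at least as fast as the slowly rising preactivations. A fraction $\theta$ of one group stays negative, and another group is held at the kink. We determine $\theta$ by trapping $u$ between barriers.

**Infinite time.** We project each neuron away from the samples held at its kink. The projected dynamics reduces to (1), and condition (2) keeps the activation pattern fixed. For $d=0$, solving $M\lambda^*=\mathbf 1$ shows that $F(g)$ is a positive multiple of $\gamma(1-\gamma)(1-2\theta)\,g\operatorname{sign}\xi$.

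## 7 Discussion

At weak signal, an arbitrarily small random initialization can select a useless interpolator where zero initialization selects a nearly perfect one.

We have not determined the outcome for inadmissible $(\xi,d)$, where the activation pattern may change again. This is why Corollary 5.3 gives a positive probability rather than one tending to one. The scale $\varkappa$ comes from a compactness argument and is not explicit, and the statements are asymptotic in $n$. The restriction $\gamma\le1/5$ is used only in Lemma C.1. A Gaussian irrelevant feature and a trained second layer remain open.

## A Comparison with Existing Results

Model (A) is an instance of model (sG) of Hashimoto (2026), with $\Sigma=\mathrm{diag}(\|\nu\|^2,1,\dots,1)$ and a Rademacher first coordinate. His weak-signal error bound requires $\mathrm{tr}\,\Sigma\gtrsim n^{3/2}\|\Sigma\|$, that is, $\|\nu\|^2\lesssim p/n^{3/2}$.

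He also takes the initialization to be smaller than one gradient step. That choice skips the gradual sign changes studied here, as does the zero initialization in Theorem 4.5.

The near orthogonality condition of Frei et al. (2023a) asks for pairwise cosines $O(1/n)$. Ours have absolute value $(c+o(1))\log n/n$. In Theorem 5.2(b) the network has the same sign at $\nu$ and $-\nu$, so at this level its decision boundary is already nonlinear.

## B Equations of Motion and Good Events

Set $\tau=1/(c\log n)$, $T=\log^2n$, $e_n=C\sqrt{\log n}/n$ and $\tilde\alpha=\alpha p$. Let $Z$ have rows $z_i^\top$, and write
$$K_{ik}:=\frac{\langle x_i,x_k\rangle}{p}=\mathbf 1_{i=k}+\frac{\beta y_iy_k}{n}+\frac{g_ig_k}{\tau n}+E_{ik}.$$
Since $p\ge n^4$, Gaussian concentration gives, with probability $1-o(1)$,
$$\max_i\sum_k|E_{ik}|\le e_n,\qquad \frac1p\sum_k|\langle z_k,\mu\rangle|\le e_n,\qquad\|ZZ^\top/p-I\|\le Cn^{-3/2}.$$
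In particular $K\succeq I/2$.

We use the variables
$$h_{ij}=\sqrt m\langle w_j,x_i\rangle,\quad u_j=\sqrt m\langle w_j,\nu\rangle,\quad o_{ij}=\varepsilon_jy_i,\quad q_i=y_if(x_i;W),\quad\ell_i=e^{-q_i},\quad \ell=\max_i\ell_i .$$
If $\sqrt m\,w_j$ has velocity $p^{-1}\sum_kr_ko_{kj}x_k$, then
$$o_{ij}h_{ij}'=r_i+b'+o_{ij}g_iu_j'+O(e_n\|r\|_\infty),\qquad \tau u_j'=\frac1n\sum_ko_{kj}g_kr_k,\qquad b':=\frac\beta n\sum_kr_k. \tag{3}$$
Also $\varepsilon_j\sqrt m\langle w_j,\mu\rangle'=b'+O(e_n\|r\|_\infty)$. A gradient step is such a motion for time $\tilde\alpha$, with $r_k=\ell_k\phi'(h_{kj})$. For iterates, a prime denotes the increment divided by $\tilde\alpha$.

Suppose that, over some period, all integrated coefficients $\int r_k$ and all changes $\Delta h_{kj}$ are $O(\Lambda)$. Since $m\|\Delta w_j\|^2=p^{-1}\sum_k(\int r_k)\,o_{kj}\Delta h_{kj}$, we get
$$\|\Delta W\|_F\le C\Lambda\sqrt{n/p}. \tag{4}$$
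For fresh noise $z$ we also have
$$|f(x+z;W)-f(x;W)|\le\|W^\top z\|,\qquad\mathbb P\big(\|W^\top z\|\ge a\|W\|_F\big)\le2e^{-a^2/4}. \tag{5}$$

Let $v_j=(ZZ^\top)^{-1/2}Z\omega_j$. Given the data, the entries $v_{ij}$ are i.i.d. standard normal. They are independent of $u_j(0)/\sigma\sim N(0,1/(n\tau))$.

With probability $1-o(1)$, all $|v_{ij}|$ and $\sqrt{n\tau}\,|u_j(0)|/\sigma$ are at most $C\sqrt{\log n}$, and
$$h_{ij}(0)/\sigma=v_{ij}+g_iu_j(0)/\sigma+o_{ij}b_j(0)+O(1/n),\qquad b_j(0):=\varepsilon_j\langle\omega_j,\mu\rangle/\sqrt p=O(\beta).$$
For each neuron and group, define
$$\mathbb G(x)=\sqrt n\Big(\tfrac1n\#\{i\text{ in the group}:v_{ij}>-x\}-\tfrac14\Phi(x)\Big).$$
Bernstein's inequality and a union bound over a grid of quantiles give, with probability $1-o(1)$, for all neurons, groups and $x,x'$,
$$|\mathbb G(x)|\le C\log n,\qquad|\mathbb G(x)-\mathbb G(x')|\le C\log n\,\big(\sqrt{|x-x'|}+n^{-1/2}\big). \tag{6}$$
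We work on these events from now on.

## C The Early Phase

Divide both time and weights by $\sigma$, and let $\sigma$ and $\alpha/\sigma$ tend to zero with the data and the $\omega_j$ fixed. On $[0,T]$ all $\ell_i$ tend to $1$, and the interpolated iterates are uniformly Lipschitz. By the closure theorem for approximate solutions of differential inclusions (Filippov, 1988, §7), every uniform limit solves (3) almost everywhere with
$$r_k\in\partial\phi(h_{kj}). \tag{7}$$
We analyze *every* solution of (7). We fix a neuron, drop the index $j$, and call the rescaled time $s$.

**Lemma C.1.** *On $0<u\le\gamma s/(1+\gamma)$, the ratio $P_1/P_2$ is strictly decreasing in $u$, both for fixed $s$ and for fixed $s-u$. It is less than $1$ at the right endpoint.*

*Proof.* Put $w=s-u$, so that the range is $0<u\le\gamma w$. For fixed $s$, the derivatives of $P_1,P_2$ in $u$ are
$$f_1=\psi(\gamma s+u)+\gamma\psi(\gamma w),\qquad f_2=\psi(s+u)+\gamma^{-1}\psi(s-u/\gamma).$$
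We have $f_1'/f_1\le\gamma^2w$.

The second term of $f_2$ carries at least a share $1/(1+\gamma)$ of $f_2$, and its logarithmic derivative is $(s-u/\gamma)/\gamma\ge w$. The logarithmic derivative of the first term is $-(s+u)\ge-(1+2\gamma)w$. Hence $f_2'/f_2\ge(1-2\gamma)w>\gamma^2w$. So $f_1/f_2$ is strictly decreasing, and therefore so is $P_1/P_2$.

For fixed $w$, let $L=(1-\gamma)/\gamma\ge4$. Then
$$P_1/u=\int_0^{1+\gamma}\psi(\gamma w+ux)\,dx,\qquad P_2/u=\int_{-L}^2\psi(w+ux)\,dx .$$
The first integral decreases in $u$. Since $uL\le w$ and $u\le w/5$, the derivative of the second is at least
$$\psi(w)\Big(\frac{wL^2}2-\frac{uL^3}3-2w-\frac{8u}3\Big)\ge w\psi(w)\Big(\frac{16}6-2-\frac8{15}\Big)>0 .$$
At $u=\gamma w$, the intervals defining $P_1$ and $P_2$ have the same left endpoint, and the second is longer. ∎

**Lemma C.2 (Linear stage).** *If $c<c_*$, then $o_ih_i(T)\ge\gamma T/2$ for all $i$.*

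*If $c>c_*$, each neuron has a sign $\chi$, determined by the data and its own initialization, with the following property. With probability $1-o(1)$, for all neurons, $u$ reaches $\chi\gamma\tau$ at a time $s_2=s_c+o(1)$, and $|u|\le\gamma\tau$, $|u'|\le\gamma/2$ before that time.*

*Moreover, for $c>c_*$, uniformly in $i$ and $x$,*
$$\mathbb P(\chi=\pm1,\ v_i<x)=\Phi\Big(\pm\varepsilon\frac{1+\gamma}{1-\gamma}\xi\Big)\Phi(x)+o(1). \tag{8}$$

*Proof.* Suppose that $|u|\le\gamma\tau$ and $|u'|\le\gamma/2$ up to time $s\le T$. Then each $o_ih_i$ is strictly increasing. Up to an error $O(e_nT)$ in the threshold, $h_i>0$ is equivalent to
$$v_i>-(\gamma s+b+g_iu)\quad\text{if }o_i=1,\qquad v_i>s+b-g_iu\quad\text{if }o_i=-1,$$
where $b=O(\beta T)$. In the expression for $\tau u'$ in (3), the terms involving $\Phi$ sum to
$$\frac{1-\gamma}4\Big[\Phi(\gamma s+b+u)-\Phi(\gamma s+b-u)-\Phi(s+b+u)+\Phi(s+b-u)\Big].$$
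Using (6) and $\sqrt{|u|}\le n^{1/4}|u|+n^{-1/4}$, we obtain
$$\tau u'=\big(I'(s)+O(|u|+n^{-\delta})\big)u+n^{-1/2}\Gamma(s)+O(n^{-1/2-\delta}), \tag{9}$$
where
$$\Gamma(s)=n^{-1/2}\Big(\sum_{o_i=1}g_i\zeta(v_i+\gamma s)-\sum_{o_i=-1}g_i\zeta(v_i-s)\Big)=O(\log n).$$

Since $I'\le1/5$, equation (9) gives $|u'|\le\gamma/4$. At time $s$ only $n^{o(1)}$ samples have $h_i=0$, and the others keep their slopes for a short time. So the bound $|u'|\le\gamma/2$ extends beyond $s$. Thus (9) holds on $[0,T]$ until $|u|$ reaches $\gamma\tau$.

Fix $\delta'\in(0,\delta]$. While $|u|\le n^{-\delta'}$, Gronwall's inequality gives
$$n^{-cI(s)}u(s)=S(s)+O(n^{-1/2-\delta'+o(1)}),\qquad S(s):=u(0)+\frac1{\tau\sqrt n}\int_0^se^{-I/\tau}\,\Gamma ,$$
and $|S(s)|\le n^{-1/2+o(1)}$. If $c<c_*$, choose $\delta'<1/2-cI(\infty)$. Then $|u|\le n^{-\delta'}$ on all of $[0,T]$, and the first claim follows from (3).

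Let $c>c_*$. Define $s_1$ by $cI(s_1)=1/4$, and put $\chi=\operatorname{sign}S(s_1)$. Since $u(0)$ is Gaussian and independent of $\Gamma$,
$$\mathbb P\big(|S(s_1)|\le n^{-1/2}/m\big)\le\sqrt\tau/m .$$
By a union bound, $\chi u(s_1)=n^{-1/4+o(1)}$ for all neurons with probability $1-o(1)$. From then on, (9) reads $\tau u'/u=I'(s)+o(1)$. Hence $\chi u(s)=n^{cI(s)-1/2+o(1)}$, which gives $s_2=s_c+o(1)$.

Finally, $I(s)\asymp s^3$ on $[0,s_1]$, so $J:=\int_0^{s_1}e^{-I/\tau}\asymp\tau^{1/3}$. Also $\mathbb E|\Gamma(s)-\Gamma(0)|\le C\sqrt s$. Therefore
$$\tau\sqrt n\,S(s_1)/J=\Gamma(0)+O_P(\tau^{1/6}).$$
By the central limit theorem, $\Gamma(0)$ tends to a normal variable with mean $\varepsilon(1+\gamma)\xi/2$ and standard deviation $(1-\gamma)/2$. Changing one $v_i$ changes it by $O(n^{-1/2})$. This proves (8). ∎

**Lemma C.3 (Saturation).** *Let $c>c_*$. There are $\eta_n\to0$ and $\kappa_0>0$ such that, on the event of Lemma C.2, the following holds at time $T$.*

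| $(o_i,g_i)$ | Preactivation |
|---|---|
| $(+,\chi)$ | $h_i\ge\kappa_0T$ |
| $(-,-\chi)$ | $h_i\le-\kappa_0T$ |
| $(+,-\chi)$ with $v_i>v_*+\eta_n$ | $h_i\ge\kappa_0T$ |
| $(+,-\chi)$ with $v_i<v_*-\eta_n$ | $h_i\le-\kappa_0T$ |
| $(-,\chi)$ | $\lvert h_i\rvert\le C\sqrt{\log n}$ |

*Proof.* By symmetry take $\chi=1$. Let $\pi_{og}$ be the average of $(r_i-\gamma)/(1-\gamma)$ over samples with $(o_i,g_i)=(o,g)$. It lies between the fractions of these samples with $h_i>0$ and with $h_i\ge0$. By (3),
$$\tau u'=\tfrac{1-\gamma}4Q+O(n^{-1/2}),\qquad Q:=\pi_{++}-\pi_{+-}-\pi_{-+}+\pi_{--}.$$
For $s'<s$ we also have
$$h_i(s)-h_i(s')=g_i\big(u(s)-u(s')\big)+\big(o_i\bar r_i+o(T^{-2})\big)(s-s'). \tag{10}$$
Here $\bar r_i\in[\gamma,1]$. It equals $\gamma$ if $h_i<0$ on $(s',s)$, and $1$ if $h_i>0$ there.

We trap $u$ between barriers. A bound on $Q$ derived from strict signs of the $h_i$ at a first contact holds in a neighborhood of that time. If it forces $u$ away from the barrier, the contact is impossible. Put $\gamma'=\gamma-T^{-2}$ and fix a small $\eta>0$.

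*Step 1: a first lower barrier.* Suppose $u(s)-u(s')\le\gamma'(s-s')$ for all $s'\le s$. By (10), up to $O(n^{-\delta})$ in the thresholds, at time $s$:

- a $(+,+)$ sample is positive if $v_i>-\gamma s-u$;
- a $(-,-)$ sample is positive if $v_i>s+u$;
- a $(+,-)$ sample with $v_i<u-\gamma s$ has always been negative;
- a $(-,+)$ sample with $v_i<s-u$ was nonpositive earlier, and so is now negative.

Consequently $Q\ge H(s,u)-O(n^{-\delta})$, where
$$H(s,u)=[\Phi(\gamma s+u)-\Phi(\gamma s-u)]-[\Phi(s+u)-\Phi(s-u)].$$
This function is positive for $s,u>0$. It is at least a constant times $u$ for $s\in[s_c/2,s_c+2]$ and $u\in(0,1]$.

We claim that, for a small $\kappa$ independent of $\eta$,
$$u(s)>\max\{\gamma\tau/2+\kappa(s-s_2),\ \gamma'(s-s_2)-\eta\}\qquad\text{on }[s_2,T]. \tag{11}$$
At a first contact the supposition above holds. A contact with the first line has $s-s_2=O(\eta)$ and $u\ge\gamma\tau/2$, which gives $u'>\kappa$.

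At a contact with the second line, $u$ is bounded away from zero. So is $H$, because along this line it tends to $1-\Phi(\gamma s_c+\eta)$, up to $o(1)$. Hence $u'\to\infty$. Both cases are impossible, and (11) follows.

*Step 2: positions at the transition.* Up to a uniform $o(1)$, the value $h_i(s_2)$ is $X(v_i)$ if $o_i=1$ and $Y(v_i)$ if $o_i=-1$, where
$$X(v)=\begin{cases}v+\gamma s_c,&v\le-\gamma s_c,\\ s_c+v/\gamma,&-\gamma s_c\le v\le0,\\ s_c+v,&v\ge0,\end{cases}\qquad Y(v)=\begin{cases}v-\gamma s_c,&v\le0,\\ \gamma(v-s_c),&0\le v\le s_c,\\ v-s_c,&v\ge s_c.\end{cases}$$
Write $\Delta=s-s_c$. Below, probabilities refer to $v\sim N(0,1)$, and thresholds are understood up to $o(1)$.

Since $\eta$ in (11) is arbitrary, $u\ge\gamma\Delta-o(1)$. In particular, the $(+,-)$ samples with $X<0$ remain negative. For $0<y\le\gamma s_c/(1+\gamma)$ we have
$$\mathbb P(|X|<y)-\mathbb P(|Y|<y)=(P_1-P_2)(s_c,y).$$
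By Lemma C.1, this is positive for $y<\bar u$ and negative for $y>\bar u$.

*Step 3: the jump, when $\bar u>0$.* Take $\eta<\bar u$ and a much smaller constant $\eta'>0$. By (10):

- $(+,+)$ samples with $X>-u-\gamma\Delta$ are positive, as are $(-,-)$ samples with $Y>u+\Delta$;
- $(+,-)$ samples with $X<\max\{0,u-\Delta\}$ are negative, as are $(-,+)$ samples with $Y<\gamma\Delta-u$.

For $u\le\bar u$ this gives $Q\ge(P_1-P_2)(s,u)-o(1)$. The function $(P_1-P_2)/u$ extends continuously to $u=0$, and it is positive on $\{s_c\}\times[0,\bar u-\eta/2]$.

For $\Delta\in[\eta',2\eta']$ we have $u\ge\gamma\eta'/2$. There $Q$ is therefore bounded below by a positive constant as long as $u\le\bar u-\eta/2$. Since $\tau\to0$, there is a time $s_3\le s_c+2\eta'$ with $u(s_3)\ge\bar u-\eta/2$.

Put $y=\bar u-\eta$, and consider a first contact with $y+\gamma'(s-s_3)$ after $s_3$. The argument of Step 1, started at $s_3$, gives
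$$Q\ge\mathbb P(-y-2\gamma\Delta<X<y)-\mathbb P\big(-y+(1-\gamma)\Delta<Y<y+(1+\gamma)\Delta\big)-O(\eta').$$
Relative to $\Delta=0$, the difference of probabilities loses $\int_0^{(1+\gamma)\Delta}\psi(s_c+y+x)\,dx$. It gains at least
$$\int_0^{2\gamma\Delta}\psi(s_c+y+x)\,dx+\int_0^{(1-\gamma)\Delta}\psi(s_c+y+x)\,dx,$$
which is no smaller. Thus $Q\ge(P_1-P_2)(s_c,y)-O(\eta')>0$, and there is no contact.

Whether or not $\bar u>0$, we conclude that the $(+,-)$ samples with $X<\bar u-2\eta$ are negative on $[s_c+1,T]$.

*Step 4: an upper barrier.* Consider a first contact with $\bar u+\eta+(1+T^{-2})(s-s_2)$. Then $u(s)-u(s')\ge(1+T^{-2})(s-s')$ for $s'\in[s_2,s]$. By (10):

- $(+,+)$ samples with $X<-u-\gamma\Delta$ have stayed negative;
- $(+,-)$ samples with $X>\bar u+\eta$ have stayed positive;
- $(-,-)$ samples with $Y<u+\Delta$ were nonpositive earlier and are now negative;
- $(-,+)$ samples with $Y>\gamma\Delta-u$ were nonnegative earlier and are now positive.

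Hence
$$Q\le\Phi(\gamma s+u)-\Phi(\gamma(s-u))-\Phi(s+u)+\mathbb P(Y<\gamma\Delta-u)+o(1).$$
Along this barrier, $s-u=s_c-\bar u-\eta+o(1)>0$. For $u\le\gamma s/(1+\gamma)$ the main term equals $P_1-P_2$. It is negative at $\Delta=0$, and stays negative by Lemma C.1. For larger $u$ it is at most $\Phi(\gamma s+u)-\Phi(s+u)<0$. Its limit as $s\to\infty$ is also negative.

So there is no contact, and the $(+,-)$ samples with $X>\bar u+2\eta$ remain positive.

*Step 5: conclusion.* We have $X(v_*)=\bar u$. Letting $\eta\to0$ slowly fixes the signs of all $(+,-)$ samples with $|v_i-v_*|>\eta_n$.

The barriers give $0\le u\le s+C$ on $[s_2,T]$. After a time $T_1=C\sqrt{\log n}$, all $(+,+)$ samples are therefore positive and all $(-,-)$ samples are negative. On $[T_1,T]$,
$$4\tau u'=u_*-\operatorname*{avg}_{(-,+)}r_i+o(1),\qquad u_*:=\gamma+(1-\gamma)\theta\in(\gamma,1). \tag{12}$$

At time $T_1$ all $h_i$ are $O(\sqrt{\log n})$. Among the $(-,+)$ samples, $h_i>h_k$ implies $r_i\ge r_k$, so the range of their preactivations grows by at most $O(e_nT)$. By (12), they all decrease when all are positive, and all increase when all are negative. They therefore remain $O(\sqrt{\log n})$.

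It follows that $\int_0^Tr_i=u(T)+o(T)$ for these samples. Integrating (12) gives $u(T)=(u_*+o(1))T$. The other four rows of the table now follow from (10), since $\gamma<u_*<1$. ∎

By the compactness argument at the start of this appendix, the conclusions at time $T$ hold for gradient descent at step $t_0=\lceil\sigma T/\tilde\alpha\rceil$, once $\varkappa$ is small. The bounds are multiplied by $\sigma$, and the constants change by at most a factor of two. We may also assume $\max_i|q_i|\le1/n$ at that step.

## D Proofs of Theorems 4.5 and 5.1

We use Theorem 3 of Soudry et al. (2018). It states that on linearly separable data, gradient descent on the exponential loss of a linear predictor converges in direction to the maximum margin solution, from any starting point and for sufficiently small step size.

**Lemma D.1.** *Allow any $\gamma\in(0,1]$ and any width. Suppose that at some step all neurons are activated and $\max_i|q_i|\le1/n$. For sufficiently small $\alpha$, they remain activated, $\mathcal L=O(1/t)$, and the iterates converge in direction to the solution of* (P). *Its test error is at most $2e^{-\kappa\beta^2p/n}$.*

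*Proof.* We argue by induction, assuming activation and $\ell_i/\ell_k\le4\gamma^{-2}$ at all earlier steps. Define
$$N_{yy'}=\frac1m\sum_j\zeta(\varepsilon_jy)\zeta(\varepsilon_jy'),\qquad\Pi_y=\frac yn\sum_{k:y_k=y}g_k\ell_k .$$
By (3), $\tau\varepsilon_ju_j'=\sum_y\zeta(\varepsilon_jy)\Pi_y$. For $y_i=y$ we get
$$q_i'=N_{yy}\ell_i+B_y+yg_i(N\Pi)_y/\tau+O(e_n\ell), \tag{13}$$
where $B_y=O(\beta\ell)$ depends only on the class.

Within a group, $(q_i-q_k)'=N_{yy}(\ell_i-\ell_k)+O(e_n\ell)$. So $|q_i-q_k|$ remains $O(e_n)$.

Choose one representative of each group, and put $V_y=y(q_{(y,+)}-q_{(y,-)})$. By the mean value theorem,
$$\Pi=-LV/4+O(n^{-1/2}\ell),$$
where $L$ is diagonal with entries comparable to $\ell$. Thus
$$V'=-\mathcal H\big(LV+O(n^{-1/2}\ell)\big),\qquad \mathcal H=\mathrm{diag}(N_{yy})+N/(2\tau).$$
For small $\alpha$, the quantity $V^\top\mathcal H^{-1}V$ decreases whenever $\|V\|\ge Cn^{-1/2}$. Since $\gamma^2I\preceq\mathcal H\preceq C\tau^{-1}I$, we get $\|V\|\le C(n\tau)^{-1/2}$. Hence
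$$|u_j'|\le Cn^{-1/2}\tau^{-3/2}\ell=o(\beta\ell).$$

Now (3) gives $o_{ij}h_{ij}'>0$, and (13) gives $q_i'=(N_{yy}+o(1))\ell_i$ with $N_{yy}\in[\gamma^2,1]$. A loss ratio exceeding $2\gamma^{-2}$ therefore decreases. This closes the induction and gives $\mathcal L=O(1/t)$.

The trajectory is that of a linear predictor with the features in (P), so it converges in direction to the solution of (P).

Let $\Lambda=\tilde\alpha\sum_t\ell$, which tends to infinity. We have $\varepsilon_j\sqrt m\langle w_j,\mu\rangle\ge\kappa\beta\Lambda$ and $|u_j|=o(\beta\Lambda)$ for large $t$. Hence $yf(y\mu+g\nu;W)\ge\kappa\beta\Lambda$. The error bound follows from (4) and (5). ∎

For $c<c_*$, Lemma C.2 supplies the hypotheses of Lemma D.1 at step $t_0$. For $W^{(0)}=0$, the first step has $r_k=\phi'(0)$ and $u_j'=O(1/(\tau\sqrt n))$, so it activates every neuron. This proves Theorem 4.5 and the first part of Theorem 5.1. The linear classifier is the case $\gamma=m=1$. ∎

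## E Proof of Theorem 4.6

Call $G_j=(\varepsilon_j,\chi_j)$ the *type* of neuron $j$. Let $\mathcal S_j$ be the set of samples in group $-\bar G_j$, which are those held near its kink.

Call a pair $(i,j)$ *undecided* if $i$ is in group $\bar G_j$ and $|v_{ij}-v_*|\le\eta_n$. Call it *decided* if it is not undecided and $i\notin\mathcal S_j$.

The following facts hold with probability $1-o(1)$.

- For every $i$ and $G$, a fraction $\rho_G+o(1)$ of the neurons have type $G$. A fraction $\theta\rho_G+o(1)$ have type $G$ and $v_{ij}<v_*$. This follows from (8) and Hoeffding's inequality, since $m/\log n\to\infty$.
- Undecided pairs form an $o(1)$ fraction of every row and column, by Hoeffding's inequality and (6).
- The matrix $\Xi_{ij}=\mathbf 1\{v_{ij}<v_*\}-\theta$ satisfies $\|\Xi\|\le C\sqrt n$, since its entries are independent, bounded and centered.

Let $\tilde w_j$ be the projection of $w_j$ onto the orthogonal complement of $\{x_i:i\in\mathcal S_j\}$. Tildes denote quantities computed from $\tilde W$. Write $h_{\mathcal S}=(h_{ij})_{i\in\mathcal S_j}$, let $K_{\mathcal S}$ be the corresponding block of $K$, and put
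$$R_j^2=h_{\mathcal S}^\top K_{\mathcal S}^{-1}h_{\mathcal S}=mp\,\|w_j-\tilde w_j\|^2 .$$
Finally, let $s=\log(1+\tilde\alpha t)$ and $\lambda_i=(1+\tilde\alpha t)e^{-\tilde q_i}$.

Fix $\eta>0$ small compared with the slack in (2). We prove by induction on $t\ge t_0$ that:

- (H1) for decided pairs, $\tilde h_{ij}$ has the sign given in Lemma C.3, and $|\tilde h_{ij}|\ge\kappa_0\sigma T/4$;
- (H2) $R_j\le C\sigma\sqrt{n\log n}$;
- (H3) $|\lambda_i-\lambda_G(s)|\le\eta$ for $i$ in group $G$, where $\lambda(s)$ solves (1).

For $i\notin\mathcal S_j$, (H2) implies
$$|h_{ij}-\tilde h_{ij}|=|K_{i\mathcal S}K_{\mathcal S}^{-1}h_{\mathcal S}|\le\frac{CR_j}{\tau\sqrt n}\le C\sigma\log^{3/2}n=o(\sigma T).$$
Together with Lemma C.3, this establishes the three statements at $t_0$. It also shows that, under (H1) and (H2), $h_{ij}$ and $\tilde h_{ij}$ have the same sign on decided pairs. For small $\varkappa$, (H2) further gives $\ell_i=(1+o(1))e^{-\tilde q_i}$.

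**The projected step.** The vector $\tilde w_j$ obeys (3) with coefficients $\tilde r_k$. These equal $r_k$ outside $\mathcal S_j$, and on $\mathcal S_j$ they are determined by $\tilde h_{kj}'=0$. Thus
$$\tilde r_k=\chi_j\tilde u_j'+o(\|\tilde r\|_\infty)\qquad(k\in\mathcal S_j).$$
Insert this into the equation for $\tau\tilde u_j'$, and use $|\mathcal S_j|/n\to1/4$ and $\tau\to0$. We find $\|\tilde r\|_\infty=O(\ell)$ and
$$\chi_j\tilde u_j'=(A\bar\ell)_{G_j}+\epsilon_j,\qquad|\epsilon_j|\le o(\ell)+\frac Cn\Big|\sum_{k\text{ in group }\bar G_j}\Xi_{kj}\ell_k\Big|, \tag{14}$$
where $\bar\ell\in\mathbb R^4$ is the vector of group averages of the $\ell_i$.

By (H3) and (6), $|\epsilon_j|\le C\eta\ell$ for every $j$. By the bound on $\|\Xi\|$,
$$\frac1m\sum_j|\epsilon_j|\le o(\ell)+\frac{C\ell}{\sqrt m}=o(\ell).$$
Condition (2) now gives a constant $\kappa>0$ such that
$$\gamma\ell_i+2\kappa\ell\le\chi_j\tilde u_j'\le\ell_i-2\kappa\ell\qquad\text{for $i$ in group $\bar G_j$ or $-\bar G_j$}. \tag{15}$$

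**Preserving (H1).** By (3) and (15), every decided $\tilde h_{ij}$ moves away from zero.

**Preserving (H2).** By (15), $\gamma\ell_i+\kappa\ell\le\tilde r_i\le\ell_i-\kappa\ell$ on $\mathcal S_j$. Hence $h_{ij}(r_i-\tilde r_i)\ge\kappa\ell|h_{ij}|$ there.

The increment of $h_{\mathcal S}$ is $-\tilde\alpha K_{\mathcal S}(r-\tilde r)_{\mathcal S}$. So the increment of $R_j^2$ is at most
$$-2\kappa\tilde\alpha\ell\,\|h_{\mathcal S}\|_1+C_n\tilde\alpha^2\ell^2 .$$
Thus $R_j$ can increase only to a value at most $C_n\tilde\alpha$. This preserves (H2) when $\alpha/\sigma$ is small.

**Preserving (H3).** Let $i$ be in group $G$. Up to $o(\ell)$, a decided pair contributes to $m\tilde q_i'$ as follows.

| Type of neuron $j$ | Contribution |
|---|---|
| $G$ | $\ell_i+\chi_j\tilde u_j'$ |
| $-G$ | $\gamma(\gamma\ell_i+\chi_j\tilde u_j')$ |
| $\bar G$ | $\zeta(h_{ij})\big(\zeta(h_{ij})\ell_i-\chi_j\tilde u_j'\big)$ |

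Neurons of type $-\bar G$ contribute zero, and each undecided pair contributes $O(\ell)$. Averaging over $j$ and using (14), we get
$$\tilde q_i'=D_G\ell_i+\big(A\,\mathrm{diag}(\rho)A\bar\ell\big)_G+o(\ell).$$
In the time variable $s$, with $\bar\lambda$ the vector of group averages, this reads
$$\frac{\Delta\log\lambda_i}{\Delta s}=1-D_G\lambda_i-\big(A\,\mathrm{diag}(\rho)A\bar\lambda\big)_G+o(1),$$
uniformly in $t$.

Subtracting two such equations shows that the spread within each group stays $o(1)$, because $D_G>0$. Therefore $\bar\lambda$ solves (1) with a uniformly $o(1)$ error, starting within $o(1)$ of $\mathbf 1$.

The Jacobian of (1) at $\lambda^*$ is $-\mathrm{diag}(\lambda^*)M$, which is similar to a negative definite matrix. We apply Gronwall's inequality until $\lambda(s)$ is close to $\lambda^*$, and a quadratic Lyapunov function afterwards. This gives $\bar\lambda=\lambda(s)+o(1)$ for all time, which closes the induction.

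**Conclusion.** The $\lambda_i$ are bounded, so $\mathcal L=O(1/t)$. Claim 1 follows from (H1).

Since the spread within groups is $o(1)$, every $\epsilon_j$ in (14) is $o(\ell)$. Summing (14) over the steps gives, for all large $t$,
$$u_j=\chi_j\big((A\lambda^*)_{G_j}+o(1)\big)\log t .$$
Here we used that $W-\tilde W$ is bounded in $t$. Similarly $\sqrt m\langle w_j,\mu\rangle=O(\beta\log t)$, and $\|W\|_F\le C\sqrt{n/p}\,\log t$ by (4).

As $A\lambda^*>0$, we obtain
$$f(y\mu+g\nu;W)=\frac1m\sum_j\varepsilon_j\phi(gu_j)+o(\log t)=\big(F(g)+o(1)\big)\log t .$$
Claim 2 follows from (5). ∎

## F Proofs of the Remaining Results

At $(\xi,d)=(0,0)$ the solution of (1) is a multiple of $\mathbf 1$. Also $A\mathbf 1=u_*\mathbf 1$ with $u_*\in(\gamma,1)$, so this point is admissible. Admissibility is an open condition, by the exponential stability of $\lambda^*$ noted in Appendix E.

**Proof of Theorem 5.2(a).** Let $d=0$ and $\varrho=\Phi(\frac{1+\gamma}{1-\gamma}\xi)$. By symmetry, $\lambda_G$ takes one value $\lambda_+$ when $yg=1$ and another value $\lambda_-$ when $yg=-1$. For $k=1,2$ put
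$$B_k=\varrho(1+\gamma^k)+(1-\varrho)\zeta_k,\qquad\bar B_k=(1-\varrho)(1+\gamma^k)+\varrho\zeta_k,\qquad\Delta_k=B_k\lambda_+-\bar B_k\lambda_- .$$
Let $w=1+\gamma+\zeta_1$. Direct substitution gives
$$\frac{d}{ds}\log\frac{\lambda_-}{\lambda_+}=(M\lambda)_+-(M\lambda)_-=\frac{w\Delta_1+\Delta_2}2 .$$
So $\lambda_-/\lambda_+$ moves monotonically from $1$ to
$$r_*=\frac{wB_1+B_2}{w\bar B_1+\bar B_2}.$$
Positive definiteness of $M$ keeps $\sum_G\lambda_G$ bounded away from zero and infinity, and $\lambda$ converges to a positive equilibrium.

Condition (2) is then equivalent to
$$\max\{r_*,1/r_*\}<\min\Big\{\frac{1+\zeta_1}{1+\gamma},\ \frac{1+\gamma}{\gamma+\zeta_1}\Big\}. \tag{16}$$
The right side exceeds $1$, because $\gamma<\zeta_1<1$. The left side equals $1$ at $\xi=0$ and increases with $|\xi|$. Hence (16) defines an interval $|\xi|<\xi_0$.

At the equilibrium, $F(g)=g(1+\gamma)\Delta_1/2$ and $\Delta_2=-w\Delta_1$. Therefore
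$$(\bar B_2+w\bar B_1)\Delta_1=(B_1\bar B_2-B_2\bar B_1)\lambda_+=(2\varrho-1)\,\gamma(1-\gamma)(1-2\theta)\,\lambda_+ .$$
Since $\theta<1/2$, the sign of $F(g)$ is $g\operatorname{sign}\xi$.

As $c\to\infty$, we have $s_c\to0$ and $\theta\to1/2$. For $\xi\ge0$, condition (16) then becomes
$$\frac{1+\varrho}{2-\varrho}<\frac{3+\gamma}{2+2\gamma},$$
that is, $\varrho<4/(5+3\gamma)$. This gives the limit of $\xi_0$.

**Proof of Theorem 5.2(b).** Small $d$ is admissible by openness. When $\xi=0$, the vectors $\lambda^*$ and $U$ depend only on $y$, and $F(g)=(1-\gamma)(U_{y=1}-U_{y=-1})$. Write
$$\lambda^*_y=\lambda_0(1+ayd)+O(d^2),\qquad4U_y=\lambda_0(u_*+byd)+O(d^2).$$
Differentiating $U=\mathrm{diag}(\rho)A\lambda^*$ and $M\lambda^*=\mathbf 1$ at $d=0$ gives
$$b=(1-\zeta_1+\gamma)+(1-\zeta_1-\gamma)a,$$
$$0=(1-\zeta_1-\gamma)b+(1+\zeta_2-\gamma^2)+(1+\zeta_2+\gamma^2)a .$$
Eliminating $a$, we find
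$$b=\frac{2\gamma(1+\zeta_2)+2\gamma^2(1-\zeta_1)}{1+\zeta_2+\gamma^2+(1-\zeta_1-\gamma)^2}>0 .$$
So $F$ has the sign of $d$ for small $d\ne0$.

In both cases, Theorem 4.6 shows that the prediction equals $\operatorname{sign}F(g)$ with probability $1-o(1)$. This is independent of $y$, so the test error is $1/2+o(1)$. ∎

**Proof of Corollary 5.3.** The centered group counts, divided by $\sqrt n$, converge in law, and the limiting $\xi$ is standard normal. By Skorokhod's representation theorem we may take this convergence to be almost sure. Apply Theorems 4.5, 5.1 and 5.2 conditionally on the counts, and use dominated convergence. ∎

**Proof of Proposition 5.4.** With probability $1-o(1)$, we have $y_i\langle x_i,\mu\rangle\ge\|\mu\|^2/2$ for all $i$, and $\|Z\|\le2\sqrt p$.

A KKT point has the form $w_j=a_j\sum_i\lambda_iy_i\zeta_{ij}x_i$, with $\lambda_i\ge0$, $\zeta_{ij}\in[\gamma,1]$ and $\sum_i\lambda_i=\|W\|_F^2$. Hence
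$$\|W\|_F\ge\sum_ja_j\frac{\langle w_j,\mu\rangle}{\|\mu\|}\ge\frac{\gamma\|\mu\|}2\|W\|_F^2 ,$$
so $\|W\|_F\le2/(\gamma\|\mu\|)$.

Average the margin constraints over a group and use (5). For large $C$,
$$yf(y\mu+g\nu;W)\ge1-\frac{\|W\|_F\|Z\|}{\sqrt{n/5}}\ge\frac12 .$$
A second application of (5), with $a=\gamma\|\mu\|/4$, gives the error bound. ∎
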